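# How Early and How Late? The Complexity of Broadcast Scheduling with Relaxed Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that all requests of a broadcast scheduling instance can be served within their windows. Chekuri et al. showed that a schedule can then be found efficiently if every window $[a,d]$ is extended on both sides by its length $L=d-a$. We ask how much of each extension is needed, allowing service in $[a-\alpha L,\,d+\beta L]$ for constants $\alpha,\beta\ge 0$.

The problem is NP-hard if $\alpha\beta=0$, and also if $\alpha,\beta\le1$ and $(\alpha,\beta)\ne(1,1)$. For every other pair it can be solved in quasi-polynomial time. Polynomial time suffices when $\alpha\beta\ge1$. Under the Exponential Time Hypothesis it does not suffice when $\alpha\beta<1/15$. We also show that the maximum delay factor has no constant-factor approximation at unit speed unless P = NP, where the previous lower bound was $2-\epsilon$.

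## 1 Introduction

In broadcast scheduling a server transmits one page per time slot, and a transmission serves every request for that page whose window contains the slot. Deciding whether all requests can be served is NP-hard [4]. The usual remedies are to give up some requests [8, 11], to use a faster server [4, 6], or to serve requests late [4, 7].

Chekuri, Gal, Im, Khuller, Li, McCutchen, Moseley and Raschid [6] proposed a fourth remedy. If pages are sensor readings, then a reading taken shortly *before* a request arrives may be an acceptable answer. They proved that a fractional schedule serving all requests can be rounded if every window is extended by its own length in both directions. Their argument resembles Plesník's filtering for priority clustering [13, 1].

Earliness means stale data and lateness means waiting, and an application has no reason to tolerate the two equally. Can either extension be reduced? Can more of one pay for less of the other? Is early service needed at all? To our knowledge this tradeoff has not been studied. If all windows have the same length, only the total extension matters, up to rounding and the ends of the horizon, because the schedule can be shifted. We show that windows of different lengths behave quite differently.

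The closest earlier work concerns lateness alone. Chang et al. [4] introduced the maximum delay factor and proved that it is NP-hard to approximate within $2-\epsilon$. Im and Sviridenko [11] remark that the method of [3] gives a polylogarithmic approximation for maximum weighted response time, which includes this objective. Bansal et al. [2] proved superconstant lower bounds for a different objective, the average response time, using the discrepancy of permutations. One of our two constructions adapts their idea.

### 1.1 Problem Definitions

The time slots are $1,\dots,T$. A request $J$ has a page $p_J$, a window $[a_J,d_J]$ and a length $L_J=d_J-a_J$. The size $N$ of an instance is $T$ plus the number of requests. A schedule broadcasts at most one page in each slot.

Fix rational constants $\alpha,\beta\ge0$. An *$(\alpha,\beta)$-schedule* broadcasts $p_J$ in the *relaxed window*
$$[\,a_J-\alpha L_J,\ d_J+\beta L_J\,]$$
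for every request $J$. An instance is *feasible* if it has a $(0,0)$-schedule. We study two problems.

1. **RELAX$(\alpha,\beta)$.** Given a feasible instance, find an $(\alpha,\beta)$-schedule. Our hardness statements refer to distinguishing feasible instances from instances with no $(\alpha,\beta)$-schedule.

2. **Maximum delay factor.** Request $J$ is issued at time $a_J-1$ and is served by the first broadcast of $p_J$ at a time $f_J\ge a_J$, possibly after $T$. Minimize $\max\{1,\max_J (f_J-a_J+1)/(L_J+1)\}$.

Reversing time exchanges $\alpha$ and $\beta$. Increasing either parameter can only make RELAX easier.

### 1.2 Outline of Results

Each row of the table applies to the pairs not covered by an earlier row. ETH is the Exponential Time Hypothesis.

| Parameters | Complexity of RELAX$(\alpha,\beta)$ | Theorems |
|---|---|---|
| $\alpha\beta\ge1$ | polynomial time | 1 |
| $\max(\alpha,\beta)\le1$ | NP-hard | 3 |
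| $\alpha\beta=0$ | NP-hard | 5 |
| $\alpha\beta<1/15$ | time $N^{O(\log N)}$, but not $N^{o(\log\log N)}$ under ETH | 2, 4 |
| all other pairs | time $N^{O(\log N)}$ | 2 |

**The boundary of NP-hardness.** Unless NP has quasi-polynomial algorithms, the table identifies exactly the NP-hard pairs. In particular, neither constant in the $(1,1)$ guarantee of [6] can be lowered alone unless P = NP. The total extension does not determine the complexity. For example, RELAX$(0.99,1)$ is NP-hard, whereas RELAX$(0.01,1.01)$ has a quasi-polynomial algorithm. Under ETH the latter problem is neither polynomial nor NP-hard.

**Rounding fractional schedules.** Every fractionally feasible instance has an $(\alpha,\beta)$-schedule when $\alpha\beta\ge1$. This fails for every pair in the second, third and fourth rows. Thus the lateness needed to round with earliness $\epsilon\le1$ is $\Theta(1/\epsilon)$.

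**Maximum delay factor.** It is NP-hard to approximate this objective within $c\sqrt{\log N/\log\log N}$ for some constant $c>0$ (Theorem 5).

Both $d-a$ and $d-a+1$ are used as the window length in [6]. With the second convention our algorithms remain valid, as does NP-hardness for $\max(\alpha,\beta)<1$ and for $\alpha\beta=0$. The remaining lower bounds use our convention, under which a single-slot window is not extended.

## 2 Preliminaries

### 2.1 The LP Relaxation

An instance is *fractionally feasible* if there are values $y_p^{(t)}\ge0$ such that
$$\sum_{t=a_J}^{d_J}y_{p_J}^{(t)}\ge1\quad\forall J,\qquad\qquad \sum_p y_p^{(t)}\le1\quad\forall t.\tag{1}$$

### 2.2 Site Instances

We describe our hard instances in a simpler model. A *site instance* has sites at distinct integer positions, and site $z$ has an integer capacity $c(z)\ge0$. A request consists of a page and two sites $x<x'$, its endpoints. It *reaches* site $z$ if
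$$x-\alpha(x'-x)-1<z<x'+\beta(x'-x)+1.$$

An *assignment* places a set of at most $c(z)$ pages at each site $z$. It is *exact* if the page of each request is placed at one of its endpoints. It is *loose* if the page of each request is placed at a site that the request reaches. Fractional exact assignments are defined in the same way, with amounts at the two endpoints summing to at least 1.

We *realize* a site instance as follows. Let $C\ge1$ be an integer bound on the capacities, and let $W=\lfloor(1+\alpha+\beta)C\rfloor+1$.

- Site $z$ owns the slots $Wz+1,\dots,Wz+c(z)$.
- A request with endpoints $x,x'$ gets the window $[Wx+1,\,Wx'+C]$.
- The horizon is the shortest interval containing all owned slots and all relaxed windows, computed with $L+1$ in place of $L$. It is translated to begin at 1.
- Every slot $t$ that no site owns gets a *blocker*, which is a request for a new page with window $[t,t]$.

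The size of the realization is polynomial in $W$, the number of requests and the distance between the outermost sites.

**Lemma 1.** *An exact assignment makes the realization feasible, and a fractional exact assignment makes it fractionally feasible. The relaxed window of a request of the site instance, even when computed with $L+1$, meets $[Wz+1,Wz+C]$ only if the request reaches $z$. Consequently, an $(\alpha,\beta)$-schedule yields a loose assignment.*

**Proof.** For the first statement, serve the blockers in their own slots and distribute the contents of each site over the slots it owns.

For the second, $L+1=W(x'-x)+C$. A slot common to the two intervals therefore implies
$$x-\alpha(x'-x)-(1+\alpha)C/W\le z\le x'+\beta(x'-x)+(1+\beta)C/W,$$
so the request reaches $z$.

Finally, blockers have length zero, so an $(\alpha,\beta)$-schedule broadcasts all other pages only in owned slots. □

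## 3 Algorithms

### 3.1 Trading Earliness for Lateness

Suppose that $\alpha\beta\ge1$. We use the filtering algorithm of [6] with one change: requests are sorted by $d_J-\beta a_J$ instead of by length.

> **Algorithm: SKEWED-FILTER**
> 1. For each page, scan its requests in non-decreasing order of $d_J-\beta a_J$. Keep a request if its window is disjoint from those already kept for that page.
> 2. Match the kept requests to distinct slots in their windows.

Let $y$ satisfy (1). Kept windows of the same page are disjoint. Hence every set $\mathcal K$ of kept requests satisfies
$$|\mathcal K|\le\sum_{J\in\mathcal K}\sum_{t=a_J}^{d_J}y_{p_J}^{(t)}\le\Big|\bigcup_{J\in\mathcal K}\{a_J,\dots,d_J\}\Big|,$$
and the matching exists by Hall's theorem.

A discarded request $J$ overlaps a kept request $I$ for the same page with $d_I-d_J\le\beta(a_I-a_J)$. Since $a_I\le d_J$, this gives $d_I\le d_J+\beta L_J$. Since $d_I\ge a_J$, it also gives $a_I\ge a_J-L_J/\beta\ge a_J-\alpha L_J$. So the slot matched to $I$ lies in the relaxed window of $J$. This proves our first theorem.

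**Theorem 1.** *If $\alpha\beta\ge1$, then every fractionally feasible instance has an $(\alpha,\beta)$-schedule, and one can be found in polynomial time.*

### 3.2 A Quasi-Polynomial Algorithm

**Theorem 2.** *If $\min(\alpha,\beta)>0$ and $\max(\alpha,\beta)>1$, then* RELAX$(\alpha,\beta)$ *can be solved in time $N^{O(\log N)}$.*

By symmetry assume that $\beta>1$, and put
$$\rho=\frac{1+\beta}{2},\qquad \epsilon=\frac{\min(\alpha,\beta-\rho)}{1+\rho},\qquad \eta=\frac{\epsilon(\rho-1)}{\rho}.$$
We spend lateness $\rho$ to split the requests into chains of geometrically growing windows. A chain distinguishes only $O(\log T)$ regions of time, which permits a dynamic program over counts, as in many quasi-polynomial approximation schemes.

**Lemma 2.** *Given a feasible instance, one can in polynomial time select some of the requests and partition them into chains, each for a single page, with the following properties.*

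1. *The selected requests remain feasible when each chain is given a page of its own.*
2. *An $(\epsilon,\epsilon)$-schedule for the selected requests is an $(\alpha,\beta)$-schedule for all requests.*
3. *Let the origin $o$ of a chain be its earliest arrival time. If $t$ lies in the window of a request $J$ of the chain, then $\eta(t-o)\le\epsilon L_J$.*

**Proof.** For each page, scan the requests in non-increasing order of arrival. Select $J$ unless $[a_J,d_J+\rho L_J]$ contains the window of a request $I$ already selected for that page. If it does, then $L_I\le(1+\rho)L_J$. The $(\epsilon,\epsilon)$-relaxed window of $I$ then lies in the $(\alpha,\beta)$-relaxed window of $J$, which proves property 2.

List the selected windows of a page in the reverse of the scanning order, as $[a_1,d_1],[a_2,d_2],\dots$. Since $a_{i+1}\ge a_i$, the selection rule gives $d_{i+1}>d_i+\rho L_i$. Cut the list into chains wherever $a_{i+1}>d_i$. Different chains of one page occupy disjoint intervals of time, which proves property 1.

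Within a chain, $L_{i+1}\ge d_{i+1}-d_i>\rho L_i$. For $t\in[a_i,d_i]$, the distance $t-o$ is at most the sum of the lengths of the chain's windows up to this one. That sum is at most $L_i\rho/(\rho-1)$, which proves property 3. □

A dyadic interval has the form $[j2^k+1,(j+1)2^k]$. Call a dyadic interval $[u,v]\subseteq[o,T]$ *$o$-short* if $v-u\le\eta(u-o)$. Single slots are $o$-short, so the maximal $o$-short intervals form a partition $\Pi_o$ of $[o,T]$. We call them *cells*. If $o'\le o$, then each cell of $\Pi_o$ lies in a cell of $\Pi_{o'}$.

The dyadic parent of a cell of size $2^k$ either extends outside $[o,T]$ or starts less than $2^{k+1}/\eta$ after $o$. There are at most $3+1/\eta$ such parents for each $k$. Thus $|\Pi_o|=O(\log T)$.

**Proof of Theorem 2.** Number the chains so that their origins satisfy $o_1\ge o_2\ge\cdots$. A *choice* for chain $i$ is a set of cells of $\Pi_{o_i}$ such that every window of the chain meets a chosen cell. For $D\in\Pi_{o_i}$, let $v_i(D)$ count, with multiplicity, the cells chosen by chains $1,\dots,i$ that lie in $D$. A sequence of choices is *admissible* if $v_i(D)\le|D|$ for all $i$ and $D$.

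An admissible sequence exists. Take a schedule given by property 1, and let each chain choose the cells that contain its broadcasts. The pairs of a chain and a cell counted by $v_i(D)$ then correspond to distinct slots of $D$.

The vector $v_i$ is determined by $v_{i-1}$ and the choice for chain $i$. For each $i$ there are $(T+1)^{O(\log T)}$ permitted vectors and $2^{O(\log T)}$ choices. Dynamic programming therefore finds an admissible sequence in the stated time.

Given this sequence, process the chains in order. For each cell $D=[u,v]$ chosen by chain $i$, broadcast the chain's page in a free slot of $D$. Such a slot exists because exactly $v_i(D)-1$ slots of $D$ are in use. If the window of a request $J$ of the chain meets $D$ at $t$, then the distance from $t$ to this broadcast is at most
$$v-u\le\eta(t-o_i)\le\epsilon L_J .$$
Property 2 completes the proof. □

## 4 Lower Bounds

### 4.1 Neither Side of the (1,1) Guarantee Can Be Reduced Alone

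**Theorem 3.** *If $\alpha,\beta\le1$ and $(\alpha,\beta)\ne(1,1)$, then* RELAX$(\alpha,\beta)$ *is NP-hard, and some fractionally feasible instance has no $(\alpha,\beta)$-schedule.*

By symmetry and monotonicity we may assume that $\alpha<1$ and $\beta=1$. We reduce from restricted exact cover by 3-sets, which is NP-complete [9], in the following form. There are $m$ variables, indexed by $\mathbb Z_m$, where $3\mid m$. There are $m$ clauses of three variables each, and every variable lies in three clauses. A *solution* is a set containing exactly one variable of each clause. Every solution has size $m/3$.

The reduction stores six sets in six groups of pages, each group working at its own time scale. A relaxed schedule may alter the stored sets as time passes. A potential function will limit how often it can do so.

**Registers and tests.** There are six *registers*. Let $s_1=s_2=s_3=m/3$ and $s_4=s_5=s_6=2m/3$. A *state* consists of sets $E_1,\dots,E_6\subseteq\mathbb Z_m$ with $|E_i|=s_i$. Each register also has a pointer in $\mathbb Z_m$, initially 0.

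A *test* is a set $Q$ of registers for which $b(Q)=\sum_{i\in Q}s_i/m$ is an integer. A state *passes* the test if exactly $b(Q)$ registers $i\in Q$ have their pointer in $E_i$. After the test, the pointers of the registers in $Q$ advance by one.

Consider the following program of $O(m^2)$ tests.

1. Repeat $m$ times: $\{1,4\},\{2,5\},\{3,6\}$.
2. Repeat $m$ times: $\{1,5\},\{2,6\},\{3,4\}$.
3. For each clause $\{j_1,j_2,j_3\}$, use the tests $\{i,i+3\}$ to move pointers $i$ and $i+3$ to $j_i$, for $i=1,2,3$. Then apply $\{1,2,3\}$ and $\{4,5,6\}$.
4. Use the tests $\{i,i+3\}$ to return all pointers to 0.

A fixed state passes step 1 exactly when $E_{i+3}$ is the complement of $E_i$ for $i=1,2,3$. Given this, it passes step 2 exactly when $E_1=E_2=E_3$. It then passes the remaining tests exactly when $E_1$ is a solution.

Let $Q_1,\dots,Q_r$ be the tests in $3m^2$ consecutive runs of the program.

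**The site instance.** The sites are numbered $x=0,\dots,4^6(r+1)$, and we refer to them by number. Site $x$ has position $x^2+Mx$, where $M=\lceil3\cdot4^5/(1-\alpha)\rceil$. For $1\le k\le r$, the *test site* of $Q_k$ is $x_k=4^6k$. Put $u_i=4^{i-1}$ and
$$c_i(x)=\begin{cases}s_i&\text{if }x/u_i\text{ is an even integer},\\ m-s_i&\text{if }x/u_i\text{ is an odd integer},\\ 0&\text{otherwise.}\end{cases}$$
The capacity of site $x$ is $\sum_i c_i(x)$, reduced by $b(Q_k)$ if $x=x_k$.

Register $i$ has one page for each $j\in\mathbb Z_m$. Each of these pages has a request between every two consecutive multiples of $u_i$, with the following exception. If $i\in Q_k$, then the page indicated by pointer $i$ during test $k$ is *excused* at $x_k$, and its two requests with endpoint $x_k$ are omitted. The realization has size polynomial in $m$.

Write $u=u_i$, and let $g\ge Mu$ be the distance between sites $x$ and $x+u$. The distance from $x+u$ to $x+2u$ is $g+2u^2\ge g+1$. The distance from $x-u$ to $x$ is $g-2u^2\ge\alpha g+1$, by the choice of $M$. Therefore:

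$(*)$ *A request of register $i$ reaches no multiple of $u_i$ other than its endpoints.*

**Lemma 3.** *A fractional exact assignment always exists. If there is a solution, then an exact assignment exists.*

**Proof.** For the fractional assignment, place an amount $c_i(x)/m$ of each page of register $i$ at $x$, unless the page is excused there. Each request receives a total of 1, and the omissions at $x_k$ save exactly $b(Q_k)$.

Given a solution, take a state that passes all tests. Place the pages of $E_i$ at the even multiples of $u_i$, and the other pages of register $i$ at the odd multiples. Each $x_k$ is an even multiple of every $u_i$, so removing the excused pages there again saves exactly $b(Q_k)$. □

For the converse, fix a loose assignment, and let $n_i(x)$ be the number of pages of register $i$ placed at $x$. A *segment* of register $i$ is a range of sites $[z,z+4u_i]$ with $4u_i\mid z$.

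**Lemma 4.** *Each segment of register $i$ has a set $E$ of $s_i$ pages, each of which is placed at both ends of the segment, except at an end where it is excused. Adjacent segments have the same set unless their common end is a test site.*

**Proof.** We prove the first statement by induction on $i$, together with the claim that $n_i(x)\ge c_i(x)$ at every site other than a test site. Write $u=u_i$.

Suppose that $4u\nmid x$. Then $x$ is not a test site, and $c_{i'}(x)=0$ for $i'>i$. The capacity of $x$ and the claim for smaller registers give $n_i(x)\le c_i(x)$. In particular, register $i$ uses only multiples of $u$. By $(*)$, each of its requests is served at an endpoint.

In a segment $[z,z+4u]$, all $m$ pages have requests $[z+u,z+2u]$ and $[z+2u,z+3u]$. These three sites hold at most $m-s_i$, $s_i$ and $m-s_i$ pages of the register. Hence the middle site holds a set $E$ of exactly $s_i$ pages, and the other two hold exactly its complement. The requests $[z,z+u]$ and $[z+3u,z+4u]$ now force each page of $E$ to each end where it is not excused. This proves the first statement and the claim for register $i$.

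At a site that is not a test site, the claim for all six registers and the capacity give $n_i(x)=c_i(x)$. If segments with sets $E$ and $E'$ meet there, then $|E\cup E'|\le s_i$, so $E=E'$. □

The assignment thus defines one state before the first test, one between each two consecutive tests, and one after the last. For $j\in\mathbb Z_m$, let $\pi_i(j)\in\{0,\dots,m-1\}$ be the number of advances that pointer $i$ currently needs to arrive at $j$. Define
$$\Phi=\sum_{i=1}^6\sum_{j\in E_i}\pi_i(j).$$
This is an integer with $0\le\Phi<3m^2$.

**Lemma 5.** *$\Phi$ does not decrease across a test. If it stays the same, then the state is unchanged and passes the test.*

**Proof.** Consider a test $Q$ at site $x$, and put $\sigma_i=s_i-n_i(x)$. The capacity of $x$ gives $\sum_i\sigma_i\ge b(Q)$.

Fix a register $i$. Let $E$ and $E'$ be its sets before and after the test, and let $\delta_i$ be the change in its contribution to $\Phi$. Write $\pi$ for $\pi_i$ before the test, extended additively to sets, and write $[\cdot]$ for an indicator. We claim that
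$$\delta_i\ge m\sigma_i-s_i\,[i\in Q],\qquad\text{strictly if }E\ne E'.\tag{2}$$

If $i\notin Q$, then Lemma 4 gives $\sigma_i\le-|E\setminus E'|$. Also $\delta_i\ge-(m-1)|E\setminus E'|$, and (2) follows.

If $i\in Q$, let $j$ be the excused page, so that $\pi(j)=0$. Put $A=(E\setminus E')\setminus\{j\}$ and $B=(E'\setminus E)\setminus\{j\}$. Advancing the pointer gives
$$\delta_i=\pi(B)-\pi(A)-s_i+m\,[j\in E'].\tag{3}$$
All of $(E\cup E')\setminus\{j\}$ is placed at $x$, so $\sigma_i\le[j\in E']-|A|$. Hence
$$\delta_i+s_i-m\sigma_i\ \ge\ \pi(B)-\pi(A)+m|A|\ \ge\ |A|+|B|.$$
Distinct sets of equal size differ in at least two elements, so the right side is positive if $E\neq E'$. This proves (2).

Summing (2) shows that $\Phi$ changes by at least $m\sum_i\sigma_i-m\,b(Q)\ge0$, and that it increases if the state changes. If the state does not change, then by (3) the change in $\Phi$ is $m(w-b(Q))$, where $w$ counts the registers $i\in Q$ whose pointer lies in $E_i$. This is zero only if the test is passed. □

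**Proof of Theorem 3.** If there is a solution, then the realization is feasible by Lemmas 1 and 3.

Conversely, an $(\alpha,1)$-schedule yields a loose assignment. Its potential increases fewer than $3m^2$ times, so it is constant throughout some run of the program. By Lemma 5 a single state passes that whole run, and a solution exists.

The realization is always fractionally feasible, so any input without a solution proves the second assertion. For example, take the clauses $\{j,j+1,j+3\}$ over $\mathbb Z_6$, where every two variables share a clause. □

### 4.2 The Product of Earliness and Lateness Cannot Be Small

Our second construction follows the idea of Bansal et al. [2]. Pages appear in successive rounds in different orders, and a schedule must split them between the odd and the even rounds. We let the distances between rounds grow geometrically, so that the construction survives a large $\beta$.

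A *split system* consists of a set $U$ of size $2n$ and $q$ partitions of $U$, each with an order on its blocks. Every block $B$ has an integer target $0\le\theta(B)\le|B|$, and the targets of each partition sum to $n$. The *error* of a set $S\subseteq U$ is $\max_B\big||S\cap B|-\theta(B)\big|$.

The site instance has page set $U$ and $2q+1$ rounds.

- Rounds $2i-1$ and $2i$ use the $i$th partition. The last round uses the single block $U$, with target $n$.
- A round has one site for each block, in order. Its capacity is $\theta(B)$ in an odd round and $|B|-\theta(B)$ in an even round. Thus every round has total capacity $n$.
- For $k\le2q$, the $k$th request of a page joins the site of its block in round $k$ to the site of its block in round $k+1$.

A set $S$ of error zero gives an exact assignment: place each page of $S$ at its sites in the odd rounds, and every other page at its sites in the even rounds.

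Let $R=2\beta+3$. The sites of round $k$ will lie in $[GR^k,2GR^k]$, for an integer $G\ge1$ specified later. Since $2(1+\beta)GR^{k+1}+1\le GR^{k+2}$, a $k$th request reaches no site beyond round $k+1$.

In the realization, the *zone* $Z_k$ starts at slot $Wz+1$, where $z$ is the first site of round $k$. It ends just before the next zone, or at the end of the horizon if it is the last.

**Lemma 6.** *Suppose that a schedule has the following two properties.*

1. *The $k$th request of every page of $U$ is served in $Z_k\cup Z_{k+1}$, no earlier than the start of its window.*
2. *In every interval of the horizon, the number of broadcasts of pages of $U$ exceeds the number of owned slots by at most $\Delta$.*

*Then some set has error at most $6\Delta$.*

**Proof.** Let $P_k\subseteq U$ be the set of pages broadcast in $Z_k$. Property 1 gives $P_k\cup P_{k+1}=U$. Applying property 2 to the first $2q$ zones and to the last $2q$ zones gives
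$$\sum_{k=1}^{2q}|P_k\cap P_{k+1}|=\sum_{k=1}^{2q}|P_k|+\sum_{k=2}^{2q+1}|P_k|-4qn\le2\Delta .$$
So all but at most $2\Delta$ pages are *regular*, meaning that they are broadcast in exactly the odd zones or in exactly the even zones. Let $S=P_1$.

Let $V$ be the union of a suffix of the blocks of partition $i$, and let $\theta(V)$ be the sum of their targets. A regular page of $S\cap V$ has its $(2i-1)$th request served in $Z_{2i-1}$, no earlier than the first site of the suffix. That part of the zone has $\theta(V)$ owned slots, so $|S\cap V|\le\theta(V)+3\Delta$.

The same argument in round $2i$ gives $|V\setminus S|\le|V|-\theta(V)+3\Delta$. Thus $\big||S\cap V|-\theta(V)\big|\le3\Delta$. Every block is the difference of two suffixes, and the lemma follows. □

We use the following result of Knop, Pilipczuk and Wrochna [12, Theorem 1]. Under ETH, no $2^{o(q\log q)}$-time algorithm decides whether $Ax=b$ has a nonnegative integer solution, for $A\in\{0,1\}^{q\times\ell}$ and $b\in\mathbb N^q$ with $\ell,\|b\|_\infty=O(q\log q)$.

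**Theorem 4.** *If $\alpha\beta<1/15$, then some fractionally feasible instance has no $(\alpha,\beta)$-schedule. Moreover, under ETH,* RELAX$(\alpha,\beta)$ *cannot be solved in time $N^{o(\log\log N)}$.*

**Proof.** By Theorem 3 and symmetry we may assume that $\beta>1$. We use partitions into two blocks, and put the sites of round $k$ at $GR^k$ and $2GR^k$. The last round uses only the first of these positions.

The endpoints of a $k$th request are at most $(2R-1)GR^k$ apart. The gap before any site of round $k$ is at least $(1-2/R)GR^k$. Furthermore,
$$\alpha(2R-1)<\frac{4\beta+5}{15\beta}\le\frac35\le1-\frac2R .$$
Hence a suitable $G=2^{O(q)}$ makes all positions integral and ensures that no request reaches a site before its left endpoint.

By Lemma 1, an $(\alpha,\beta)$-schedule now satisfies the hypotheses of Lemma 6 with $\Delta=0$. So the realization is feasible if some set has error zero, and otherwise it has no $(\alpha,\beta)$-schedule. Its size is $2^{O(q)}n^{O(1)}$.

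For the first assertion, take $|U|=4$ and the three partitions into pairs, with all targets equal to 1. Placing half of every page at each of its sites is a fractional exact assignment. A set of error zero would have two elements, so it would itself be a block and would miss that block's target.

For the second assertion, start with a system $Ax=b$ as above. We may assume that $b\neq0$ and restrict every variable to be at most $\|b\|_\infty$. Replacing each column by $\|b\|_\infty$ copies gives an equivalent system in $n=q^{O(1)}$ binary variables. We may assume that each $b_i$ is at most the size of the support of row $i$, since otherwise there is no solution.

Let $U$ consist of these variables and $n$ dummy elements. Row $i$ gives a partition into its support and the rest, with targets $b_i$ and $n-b_i$. The dummies can pad any solution to size $n$, so a set of error zero exists exactly when the system is solvable. Since $N=2^{O(q)}$, time $N^{o(\log\log N)}$ is $2^{o(q\log q)}$. □

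### 4.3 Lateness Alone and the Maximum Delay Factor

A schedule has delay factor at most $1+\beta$ exactly when it serves every request $J$ in $[a_J,\,d_J+\beta(L_J+1)]$. Blockers can now move, so we need split systems with a large gap in the error. We obtain them by the Hadamard amplification of Charikar, Newman and Nikolov [5].

The starting point is the following form of a theorem of Guruswami [10], stated in [14, Lemma 3.2]. The input is a family of 4-element subsets of a set $X$, with every element in at most three subsets. A set *splits* a member of the family if it contains exactly two of its elements. For some constant $\gamma>0$, it is NP-hard to distinguish the following two cases:

- **Yes:** some set splits every member.
- **No:** every set leaves at least a $\gamma$ fraction of the members unsplit.

**Theorem 5.** RELAX$(\alpha,\beta)$ *is NP-hard whenever $\alpha\beta=0$. Moreover, for some constant $c>0$, it is NP-hard to distinguish instances with optimal delay factor 1 from instances with optimal delay factor greater than $c\sqrt{\log N/\log\log N}$.*

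**Proof.** We may take $\alpha=0$ and an integer $\beta\ge1$. Let $h$ be the least power of two exceeding $144\beta^2/\gamma$, and let $H$ be an $h\times h$ Hadamard matrix. Put $n=h|X|$, and let $U$ consist of $X\times\{1,\dots,h\}$ and $n$ dummy elements.

Each member of the family meets at most eight others. We can therefore divide the family greedily into nine classes of pairwise disjoint members. For each class and each row of $H$ we form one partition. Let $\Gamma^+$ and $\Gamma^-$ be the sets of columns in which the row is $+1$ and $-1$. The blocks are the nonempty sets $F\times\Gamma^+$ and $F\times\Gamma^-$ for $F$ in the class, together with one block for the rest of $U$. Every block has even size, and its target is half its size. Thus $q=9h$.

In the Yes case, take $h$ copies of a set that splits every member, and pad with dummies to size $n$. The result has error zero.

In the No case, fix any $S\subseteq U$, and define $v_F\in\mathbb Z^h$ by $v_F(g)=|S\cap(F\times\{g\})|-2$. In each of the $h$ copies, at least a $\gamma$ fraction of the members is unsplit. So $\|v_F\|_2^2\ge\gamma h$ for some $F$, and
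$$\|Hv_F\|_\infty\ge\|Hv_F\|_2/\sqrt h=\|v_F\|_2\ge\sqrt{\gamma h}>12\beta .$$
Each entry of $Hv_F$ is the difference between the deviations of $F\times\Gamma^+$ and $F\times\Gamma^-$ from their targets, where an empty set has deviation zero. Hence $S$ has error greater than $6\beta$.

Take $G=2n$ and put the $j$th site of round $k$ at $GR^k+j$. In the Yes case the realization is feasible.

Suppose that a schedule has delay factor at most $1+\beta$. It serves no request early, so Lemma 1 gives property 1 of Lemma 6. For any interval $[t,t']$, all blockers in $[t,t'-\beta]$ are served within $[t,t']$. This gives property 2 with $\Delta=\beta$. Some set therefore has error at most $6\beta$, which is impossible in the No case.

Every $(0,\beta)$-schedule has delay factor at most $1+\beta$, so a constant $\beta$ proves the first assertion.

For a set splitting input of size $\nu$, the realization has size $\nu^{O(1)}(2\beta+3)^{O(\beta^2)}$. This is still polynomial in $\nu$ for $\beta=\lfloor\sqrt{\log\nu/\log\log\nu}\rfloor$, which proves the second assertion. □

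## 5 Conclusions

Early service was introduced in [6] as a natural feature of sensor queries, and it turns out to change the complexity of the problem. No constant lateness factor removes NP-hardness on its own, while earliness $\epsilon$ together with lateness $1/\epsilon$ gives a polynomial-time algorithm.

Two gaps remain in the quasi-polynomial region. For $\max(\alpha,\beta)>1$ and $1/15\le\alpha\beta<1$, we do not know whether a polynomial-time algorithm exists, or whether fractional feasibility guarantees a relaxed schedule. For smaller positive products, the best exponent of $N$ under ETH lies between $\log\log N$ and $\log N$, up to constant factors.

## References

[1] T. Bajpai, D. Chakrabarty, C. Chekuri and M. Negahbani. Revisiting priority $k$-center: fairness and outliers. *ICALP*, 2021.

[2] N. Bansal, M. Charikar, R. Krishnaswamy and S. Li. Better algorithms and hardness for broadcast scheduling via a discrepancy approach. *SODA*, 2014.

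[3] N. Bansal, D. Coppersmith and M. Sviridenko. Improved approximation algorithms for broadcast scheduling. *SODA*, 2006.

[4] J. Chang, T. Erlebach, R. Gailis and S. Khuller. Broadcast scheduling: algorithms and complexity. *SODA*, 2008.

[5] M. Charikar, A. Newman and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.

[6] C. Chekuri, A. Gal, S. Im, S. Khuller, J. Li, R. McCutchen, B. Moseley and L. Raschid. New models and algorithms for throughput maximization in broadcast scheduling. *WAOA*, 2010.

[7] C. Chekuri, S. Im and B. Moseley. Online scheduling to minimize maximum response time and maximum delay factor. *Theory of Computing*, 8:165–195, 2012.

[8] R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM*, 53(3):324–360, 2006.

[9] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

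[10] V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica*, 38:451–469, 2004.

[11] S. Im and M. Sviridenko. Optimizing maximum flow time and maximum throughput in broadcast scheduling. arXiv:1309.3675.

[12] D. Knop, M. Pilipczuk and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. arXiv:1811.01296.

[13] J. Plesník. A heuristic for the $p$-center problem in graphs. *Discrete Applied Mathematics*, 17:263–268, 1987.

[14] D. A. Spielman and P. Zhang. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482.
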